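# Loading Three Nodes Is NP-Hard for Every Permutation-Closed Boolean Node Function Set Containing $\mathcal{AC}^0_1$

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that loading a 3 node network with one output is NP-hard for every set of Boolean node functions that contains $\mathcal{AC}^0_1$ (the conjunctions and disjunctions of literals) and is closed under permuting arguments. The reduction makes a constant number of nonadaptive queries, and can be made many-one if the set is also closed under fixing arguments. For these sets this improves Parberry's bound of 6 nodes. Unless P = NP, the number 3 cannot be lowered and closure under permutations cannot be dropped.

For sets closed under permuting, complementing and fixing arguments, and under adding ignored arguments, we obtain a dichotomy. If all of the functions are affine, or all depend on a bounded number of arguments, then loading takes polynomial time for every fixed number of nodes. Otherwise it is NP-hard with 3 nodes.

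## 1 Introduction

Judd [9] proved that it is NP-hard to decide whether a given architecture can be made to agree with a given set of examples, a question that he called the loading problem. His proof applies to every node function set that contains $\mathcal{AC}^0_1$, but his networks grow with the instance. Blum and Rivest [2] needed only 3 nodes, but their proof is tied to linear threshold functions. Parberry [13] obtained Judd's generality with 6 nodes, and asked whether fewer would do.

The earlier hardness results known to us for 3 or fewer nodes concern particular kinds of node. These include conjunctions and disjunctions (Pitt and Valiant [14]), threshold functions (Lin and Vitter [10]), and piecewise linear activations [3, 5, 12]. Networks of unrestricted or monotone Boolean nodes have been studied under the name of decomposability by Boros, Gurvich, Hammer, Ibaraki and Kogan [4] and by Makino, Yano and Ibaraki [11]. Such results do not pass from one node function set to another, since enlarging the set can make an unloadable instance loadable.

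We show that 3 nodes suffice for *every* Boolean node function set that contains $\mathcal{AC}^0_1$ and is closed under permuting arguments (Theorem 3.2). The last condition says only that the wires entering a node may be plugged in any order. The set need not even be decidable. We also classify all sets that are closed under permuting, complementing and fixing arguments and adding ignored ones. For such a set, loading is either easy for every fixed number of nodes or hard with 3 (Theorem 3.7). As in Parberry's construction, different nodes may read different inputs.

Unless P = NP, no single many-one reduction works for all of the sets in Theorem 3.2 (see Theorem 4.2). We therefore use two reductions. The first elaborates the one of Pitt and Valiant. It fails for some node function sets, but by Ramsey's theorem, any set that makes it fail contains a function with a large regular pattern. The second reduction uses that very function to load its satisfiable instances, while no Boolean functions at all can load its unsatisfiable ones.

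The second reduction is easier to follow when threshold functions are available, so we present that case first. It shows that 3 node loading is hard for every Boolean node function set that includes the linear threshold functions, with no closure assumption.

Section 2 gives the definitions and Section 3 proves the main results. Section 4 shows that their hypotheses and their node bound are needed, and Section 5 lists some open problems.

## 2 The Loading Problem

Let $\mathbb B=\{0,1\}$ and $[n]=\{1,\dots,n\}$. We use the model of [9, 13]. An *architecture* is a directed acyclic graph whose vertices are divided into *inputs*, which have no predecessors, and *nodes*. Some nodes are designated as *outputs*. The arguments of a node are its predecessors, listed with the inputs first.

A *node function set* $\mathcal F$ is a set of Boolean functions, and $\mathcal F_n$ denotes its members with $n$ arguments. A *task* gives a bit to each input, and gives each output either a required bit or a don't-care. An architecture together with a set of tasks is *loadable with* $\mathcal F$ if the nodes can be assigned functions from $\mathcal F$ that produce every required bit.

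> **The $k$ Node Loading Problem for $\mathcal F$**
> INSTANCE: An architecture with at most $k$ nodes, and a set of tasks.
> QUESTION: Is the instance loadable with $\mathcal F$?

An instance is *plain* if it has one output and no don't-cares. The hardness results of Section 3 use only plain instances. All of our algorithms handle general ones.

The set $\mathcal{AC}^0_1$ consists of the conjunctions and disjunctions of sets of literals, including the two constants. We call $\mathcal F$ *order-free* if it is closed under permuting arguments. For such a set we may number the arguments of a node in any convenient way. We call $\mathcal F$ *closed* if it is order-free and is also closed under complementing an argument, fixing an argument to a constant, and adding an argument that is ignored.

Examples of closed sets are $\mathcal{AC}^0_1$, the unate functions, the read-once formulas, the decision lists, the polynomial threshold functions of degree at most $d$, and the polynomials over GF(2) of degree at most $d$. Polynomials over GF(2) of degree at most 1 are called *affine*.

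NP-hardness refers to polynomial time many-one reductions unless we say otherwise. A *bounded truth-table reduction* is a polynomial time algorithm that asks a constant number of nonadaptive queries. Hardness of either kind rules out a polynomial time algorithm unless P = NP.

For arbitrary $\mathcal F$ the loading problem need not belong to NP. It does whenever the 1 node problem does, since one can guess the value of every node on every task.

We reduce from the following NP-complete problem (Schaefer [15]; see also [7, problem LO4]).

> **Positive One-in-Three 3SAT**
> INSTANCE: Variables $1,\dots,\ell$ and $m\ge1$ clauses, each a set of three variables.
> QUESTION: Is there a truth assignment that makes exactly one variable of every clause true?

Throughout, $I$ denotes an instance of this problem. We call $I$ *satisfiable* if the answer is yes.

## 3 The Main Result

**Theorem 3.1** *Suppose $\mathcal F$ contains all linear threshold functions with weights in $\{-2,-1,0,1,2\}$. Then the 3 node loading problem for $\mathcal F$ is NP-hard, even on plain instances.*

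PROOF: We first translate $I$ into a list of comparisons. An *index* is a variable of $I$ or one of two new symbols $\bot,\top$. There are also *names*, which stand for unknown functions from $\mathbb B$ to $\mathbb B$. A *term* $\langle i,G\rangle$ consists of an index and a name. A *comparison* is an ordered pair of terms, written with the symbol $\prec$.

There are three *reference comparisons*, which use names $Z,N,U$:
$$\langle\bot,Z\rangle\prec\langle\top,Z\rangle,\qquad \langle\bot,Z\rangle\prec\langle\bot,N\rangle,\qquad \langle\top,Z\rangle\prec\langle\top,U\rangle .$$
For each clause and each pair $i<j$ of its variables, there are two *pair comparisons*, which use a new name $G$:
$$\langle\bot,Z\rangle\prec\langle i,G\rangle,\qquad \langle j,G\rangle\prec\langle\bot,N\rangle .$$
For each clause, with variables $i<j<k$, there are three *clause comparisons*, which use new names $H,H'$:
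$$\langle i,H\rangle\prec\langle j,H'\rangle,\qquad \langle k,H\rangle\prec\langle\top,U\rangle,\qquad \langle k,H'\rangle\prec\langle\top,U\rangle .$$
This makes $5m+3$ names and $9m+3$ comparisons. A comparison is *capped* if its right term is $\langle\top,U\rangle$, and *ordinary* otherwise. Once each index $i$ is given a bit $x_i$ and each name is given a function, the *state* of $\langle i,G\rangle$ is the pair $(x_i,G(x_i))$. We write states as two-bit strings.

A *comparison network* for $I$ is any plain instance of the following form. It has nodes $u,v,s$, where $v$ reads $u$, and the output $s$ reads both $u$ and $v$. Each node also has private inputs. Each comparison contributes one task for each of its two terms, and these two tasks require opposite outputs. The private inputs of $u$ depend only on the index of the term, those of $v$ only on its name, and those of $s$ only on the comparison.

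**Claim A.** *If a comparison network for $I$ is loadable with arbitrary Boolean functions, then $I$ is satisfiable.*

Let $x_i$ be the value of $u$ on index $i$. Let $G(x)$ be the value of $v$ on name $G$ when it receives $x$ from $u$. The two terms of each comparison have different states, since otherwise $s$ would receive the same arguments in both tasks.

The first reference comparison gives $x_\bot\ne x_\top$. After relabelling states by the bijection $(x,y)\mapsto(x\oplus x_\bot,\ y\oplus Z(x))$, we may assume that $x_\bot=0$, $x_\top=1$, and $Z$ is identically 0. The other two reference comparisons then give $N(0)=1$ and $U(1)=1$.

If two variables $i<j$ of a clause had $x_i=x_j=0$, their pair comparisons would give both $G(0)\ne0$ and $G(0)\ne1$. If a clause had $x_i=x_j=x_k=1$, its capped comparisons would give $H(1)=H'(1)=0$, and both terms of its first clause comparison would have state $10$. So making $i$ true exactly when $x_i=0$ satisfies $I$. This proves Claim A.

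For the converse we give each name one of three *kinds*. A *zero* name stands for the constant 0, a *negation* name for the function $1-x$, and a *high* name for any function that takes the value 1 at 1.

**Claim B.** *Suppose $I$ is satisfiable, and let $\pi$ be either $(10,11)$ or $(11,10)$. There are bits $x_i$ with $x_\bot\neq x_\top$, and a kind for each name, such that the following holds however the high functions are chosen. The pair of states of every ordinary comparison is one of*
$$(00,10),\quad(00,01),\quad(10,01),\quad\pi.$$
*In every capped comparison, the right state is $11$ and the left state is not.*

Take a satisfying assignment. Put $x_i=0$ for the true variables and for $\bot$, and $x_i=1$ for the false variables and for $\top$. Table 1 gives the kinds and the resulting states, which proves Claim B.

| Comparisons | Case | Kinds | Pairs of states, in order |
|---|---|---|---|
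| reference | | $Z$ zero, $N$ negation, $U$ high | $(00,10),\ (00,01),\ (10,11)$ |
| pair | $x_ix_j=01$ | $G$ negation | $(00,01),\ (10,01)$ |
| pair | $x_ix_j=10$ | $G$ zero | $(00,10),\ (00,01)$ |
| pair | $x_ix_j=11$ | $G$ zero | $(00,10),\ (10,01)$ |
| clause | $x_ix_jx_k=011$ | $H$ zero, $H'$ negation | $(00,10),\ (10,11),\ (10,11)$ |
| clause | $x_ix_jx_k=101$ | $H$ zero, $H'$ negation | $(10,01),\ (10,11),\ (10,11)$ |
| clause | $x_ix_jx_k=110$, $\pi=(10,11)$ | $H$ zero, $H'$ high | $(10,11),\ (00,11),\ (0{*},11)$ |
| clause | $x_ix_jx_k=110$, $\pi=(11,10)$ | $H$ high, $H'$ zero | $(11,10),\ (0{*},11),\ (00,11)$ |

Table 1: The states produced by a satisfying assignment. A star is an unspecified bit.

Now take the comparison network in which the index, the name and the comparison are each presented as a unit vector, left terms require output 0, and right terms require output 1. By Claim A it is not loadable if $I$ is unsatisfiable.

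If $I$ is satisfiable, apply Claim B with $\pi=(10,11)$. Define the *rank* of a state $(x,y)$ to be $x+2y$. In every comparison the left state has the smaller rank. Let each node output 1 exactly when its weighted sum is at least 1, with the following weights.

- Node $u$ gives index $i$ the weight $x_i$.
- Node $v$ gives $u$ the weight $-1$. It gives zero, negation and high names the weights $0$, $1$ and $2$, respectively.
- Node $s$ gives $u$ the weight 1 and $v$ the weight 2. The weight of a comparison is minus the rank of its left state.

These functions produce every required output. □

**Theorem 3.2** *Suppose $\mathcal F$ is order-free and contains $\mathcal{AC}^0_1$. Then the 3 node loading problem for $\mathcal F$ is NP-hard under bounded truth-table reductions, even on plain instances. If $\mathcal F$ is also closed under fixing arguments, then the same holds under many-one reductions.*

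We will need less than the whole of $\mathcal{AC}^0_1$. For $z\in\mathbb B^n$ and $X\subseteq[n]$, let $z^X$ be $z$ with the coordinates in $X$ complemented. Call $\mathcal F$ *adequate* if it is order-free and there are bits $\beta,\gamma$ with the following properties.

1. For every $n$, every $z\in\mathbb B^n$ and every nonempty $S\subseteq[n]$, some $f\in\mathcal F_n$ ignores the arguments outside $S$, has $f(z)=\beta$, and has $f(z^{\{i\}})=1-\beta$ for all $i\in S$.
2. Some $g\in\mathcal F_2$ satisfies $g(x\oplus\beta,y\oplus\beta)=(x\wedge y)\oplus\gamma$ for all $x,y\in\mathbb B$.

An order-free set that contains $\mathcal{AC}^0_1$ is adequate with $\beta=\gamma=0$: take a disjunction of literals for $f$ and a conjunction for $g$. We prove Theorem 3.2 for every adequate set.

We begin by describing the pattern that decides which reduction to use. For even $n$, let $z_n=0^{n/2}1^{n/2}$. The *sign* of a coordinate is its value in $z_n$. For a function $f$ of $n$ arguments, write $f[X]=f(z_n^X)$.

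A *kit* is a $3\times3$ array of distinct coordinates. For a subset $X$ of a kit, let $\#X\in\{0,1,2,3\}^3$ count the elements of $X$ in each row. A *profile* is a function $\varphi:\{0,1,2,3\}^3\to\mathbb B$. It is *admissible* if
$$\varphi(a,0,0)=\varphi(0,a,0)=\varphi(0,0,a)=0\quad(0\le a\le3),\qquad\varphi(1,1,1)=1 .$$

An *$M$-fan* of $f$, with sign $\alpha\in\mathbb B$, polarity $b\in\mathbb B$ and admissible profile $\varphi$, consists of $9M+3$ distinct coordinates of sign $\alpha$, arranged as follows.

- There are $M$ kits that have the same first column and are otherwise disjoint. The three shared coordinates are called *pins*. Every subset $X$ of any one kit satisfies $f[X]=b\oplus\varphi(\#X)$.
- The other $3M$ coordinates are divided into $M$ singletons and $M$ pairs, called *switches*. Every switch $W$ satisfies $f[W]=1-b$.

We say that $\mathcal F$ is *$(n,M)$-rich of type* $\tau=(b,\varphi_0,\varphi_1)$ if some $f\in\mathcal F_n$ has, for each $\alpha\in\mathbb B$, an $M$-fan with sign $\alpha$, polarity $b$ and profile $\varphi_\alpha$. The number of types is an absolute constant.

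The first lemma finds many kits with a common profile. Its proof combines Ramsey's theorem with the standard averaging argument known as supersaturation [6].

**Lemma 3.3** *There is an integer $c\ge3$ with the following property. Let $M\ge1$, let $B_1,B_2,B_3$ be disjoint sets of size $cM$, and let $h$ assign a bit to each subset of their union. Then there are a profile $\varphi$ and $M$ kits, each with row $p$ inside $B_p$ for $p=1,2,3$, such that $h(X)=\varphi(\#X)$ for every subset $X$ of any one of them. These kits have the same first column and are otherwise disjoint.*

PROOF: We use the product Ramsey theorem [8]: for all $k_1,k_2,k_3,d$, if three sets are large enough and each choice of a $k_p$-subset from the $p$th set ($p=1,2,3$) is given one of two colours, then the sets have $d$-subsets within which all choices have the same colour.

Apply it successively to the 64 vectors in $\{0,1,2,3\}^3$. This gives an absolute constant $R\geq 3$ such that any three $R$-subsets of $B_1,B_2,B_3$ contain the rows of a kit on whose subsets $h(X)$ depends only on $\#X$. We say that such a kit *has* the corresponding profile.

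Put $\delta=2^{-64}\binom R3^{-3}$, and take $c>\max(R,\,1+12/\delta)$. A uniformly random kit can be generated by choosing a random $R$-subset of each $B_p$, and then a random ordered triple in each of these subsets. So it has some profile with probability at least $\binom R3^{-3}$. There are $2^{64}$ profiles, so some profile $\varphi$ occurs with probability at least $\delta$. Fix a first column for which the conditional probability of $\varphi$ is also at least $\delta$.

Take a maximal family of kits with this first column and this profile that are otherwise disjoint. Suppose it has fewer than $M$ members. Outside the first column they use fewer than $2M$ elements of each $B_p$. A random kit with this first column meets these elements with probability at most $12M/(cM-1)<\delta$. Hence some kit with profile $\varphi$ avoids them, contrary to maximality. □

The next lemma gives the first reduction.

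**Lemma 3.4** *Let $\mathcal F$ be adequate. Given $I$ and $M\ge1$, one can construct, in time polynomial in $M$ and the size of $I$, an even number $n\ge2(9M+3)$ and a plain 3 node instance $P(I,M)$ with the following properties.*

*(a) If $I$ is satisfiable, then $P(I,M)$ is loadable with $\mathcal F$.*

*(b) If $I$ is unsatisfiable and $P(I,M)$ is loadable with $\mathcal F$, then $\mathcal F$ is $(n,M)$-rich of some type.*

PROOF: Let $n=2(\ell cM+3M)$. Divide the coordinates of each sign $\alpha$ into blocks $B_1^\alpha,\dots,B_\ell^\alpha$ of size $cM$, together with $M$ singletons and $M$ pairs, which will be the switches.

A set is *light for variable $i$* if it is a subset of $B_i^0\cup B_i^1$ with at most three elements. A set is *heavy* if it is a switch, or if it consists of one element from each of $B_i^\alpha,B_j^\alpha,B_k^\alpha$ for some clause $\{i,j,k\}$ and some sign $\alpha$.

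Nodes $u$ and $v$ each read $n$ private inputs, and the output $s$ reads only $u$ and $v$. Let $(X,Y;a)$ denote the task that presents $z_n^X$ to $u$ and $z_n^Y$ to $v$, and requires output $a\oplus\gamma$. Fix one switch $W$. There are three families of tasks.

- The *gate tasks* are $(\emptyset,\emptyset;0)$, $(\emptyset,W;0)$, $(W,\emptyset;0)$ and $(W,W;1)$.
- The *covering tasks* are $(X,X;1)$ for all heavy $X$.
- The *conflict tasks* are $(X,Y;0)$ whenever $X$ is light for $i$ and $Y$ is light for $j$, where $i$ and $j$ are distinct variables of a common clause.

There are $O(mM^6)$ tasks in all.

(a) Let $S$ consist of all blocks of the true variables and one coordinate from each switch. Give $u$ and $v$ the function $f$ that adequacy provides for $z_n$ and $S$, and give $s$ the function $g$. A heavy set $X$ meets $S$ exactly once, so $f[X]=1-\beta$. A set $X$ that is empty, or light for a false variable, misses $S$, so $f[X]=\beta$. Of any two variables in a clause, at least one is false. Hence every task receives its required output.

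(b) Suppose that $f_u,f_v,f_s\in\mathcal F$ load the instance. Define
$$h_u(X)=f_u[X]\oplus f_u[\emptyset],\qquad h_v(Y)=f_v[Y]\oplus f_v[\emptyset].$$
The gate tasks force $h_u(W)=h_v(W)=1$, and so they determine all four values of $f_s$. It follows that the output on $X,Y$ is $(h_u(X)\wedge h_v(Y))\oplus\gamma$. By the covering tasks, $h_u$ and $h_v$ are 1 on all heavy sets.

Let $S_u$ be the set of variables that have a light set on which $h_u$ is 1, and define $S_v$ similarly. Suppose that every clause meets both $S_u$ and $S_v$. By the conflict tasks, within a clause every member of $S_u$ is equal to every member of $S_v$. Then $S_u$ meets each clause exactly once, which is impossible because $I$ is unsatisfiable.

So some clause $\{i,j,k\}$ misses one of the two sets, say $S_u$. Then $h_u$ vanishes on all sets that are light for $i$, $j$ or $k$. For each sign $\alpha$, apply Lemma 3.3 to $h_u$ and $B_i^\alpha,B_j^\alpha,B_k^\alpha$. The resulting profile is admissible, because a subset of one row is light and a set with one element in each row is heavy. Together with the switches of sign $\alpha$, the kits form an $M$-fan of $f_u$. Both fans have polarity $f_u[\emptyset]$. □

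Lemma 3.4 gives no control over most values of the profiles. We show next that every admissible profile can nevertheless separate the pairs of states in Claim B.

Let $e_1,e_2,e_3$ be the unit vectors. The *weight* of a vector of nonnegative integers is the sum of its entries. Given a profile $\varphi$, an ordered pair $(p,q)$ of distinct rows, and a vector $w$ of weight at most 2, put
$$\varphi_w(x,y)=\varphi(w+xe_p+ye_q)\qquad(x,y\in\mathbb B).$$
Given also $t\in\{1,2\}$, write $\sigma\to\sigma'$ for states $\sigma,\sigma'$ if some $w$ of weight exactly $t$ has $\varphi_w(\sigma)=0$ and $\varphi_w(\sigma')=1$.

**Lemma 3.5** *For every admissible profile $\varphi$ there are $t\in\{1,2\}$ and distinct rows $p,q$ such that:*

*(a) some $w$ of weight $t-1$ has $\varphi_w(x,y)=x\wedge y$;*

*(b) $00\to10$ and $00\to01$;*

*(c) $10\to01$;*

*(d) $10\to11$ or $11\to10$.*

PROOF: Let $\mu$ be a vector of least weight with $\varphi(\mu)=1$, choosing $\mu=(1,1,1)$ if that weight is 3. By admissibility, $\mu$ has weight 2 or 3 and its entries are 0 or 1. Let its weight be $t+1$. For any distinct $p,q$ in the support of $\mu$, the vector $\mu-e_p-e_q$ proves (a), and the vectors $\mu-e_p$ and $\mu-e_q$ prove (b).

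Form a directed graph on the support of $\mu$, with an arc from $p$ to $q$ when (c) holds for $(p,q)$. We must find an arc for which (d) holds.

First suppose that there are arcs in both directions between $p$ and $q$. Take $w$ of weight $t$ with $\varphi(w+e_p)=0$ and $\varphi(w+e_q)=1$. If $\varphi(w+e_p+e_q)=1$, then $10\to11$ holds for $(p,q)$. Otherwise $11\to10$ holds for $(q,p)$. This settles the case $t=1$, since then $\mu=e_p+e_q$, and the vectors $w=e_p$ and $w=e_q$ provide both arcs.

Now suppose that $t=2$ and that there are no opposite arcs. Let $p,q,r$ be the rows in any order.

- If $\varphi(2e_p+e_r)=1$, then $w=2e_p$ gives an arc from $p$ to $r$.
- If $\varphi(2e_p+e_r)=0$, then $w=e_p+e_r$ gives an arc from $p$ to $q$.

So every row has an outgoing arc, and the graph is a directed triangle. Name the rows so that its arcs are $(p,q)$, $(q,r)$ and $(r,p)$. There is no arc from $p$ to $r$, so $\varphi(2e_p+e_r)=0$.

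Consider the value of $\varphi$ at $2e_p+e_q+e_r$. If it is 1, then $w=e_p+e_r$ shows that $10\to11$ holds for $(p,q)$. If it is 0, then $w=e_p+e_q$ shows that $11\to10$ holds for $(r,p)$. □

For example, suppose that $\varphi$ is 1 exactly when all three counts are positive. Take $t=2$ and $(p,q)=(1,2)$. The vectors $(0,0,1)$, $(0,1,1)$ and $(1,0,1)$ give the functions $x\wedge y$, $x$ and $y$, which prove all four parts.

We can now give the second reduction. In Theorem 3.1 a satisfying assignment was stored in the weights. Here nodes $v$ and $s$ compute one fixed function, and store what they need in the order of its arguments.

**Lemma 3.6** *Let $M=9m+3$. Given $I$, an even $n\ge2(9M+3)$ and a type $\tau$, one can construct, in time polynomial in $n$ and the size of $I$, a plain 3 node instance $Q(I,n,\tau)$ with the following property. If $\mathcal F$ is adequate and $(n,M)$-rich of type $\tau$, then $Q(I,n,\tau)$ is loadable with $\mathcal F$ if and only if $I$ is satisfiable.*

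PROOF: Let $\tau=(b,\varphi_0,\varphi_1)$, and write $\varphi=\varphi_b$ and $\psi=\varphi_{1-b}$. Lemma 3.5 gives $t,p,q$ for $\varphi$, and $t',p',q'$ for $\psi$. We construct a comparison network as follows.

- Node $u$ receives the index as a unit vector.
- Node $v$ has $n$ arguments, numbered by $[n]$. One argument of sign $1-b$ is $u$, and the rest are private inputs. Each name $G$ is allotted a set $D_G$ of $t'$ private inputs of sign $1-b$, and these sets are disjoint. On name $G$, the private inputs take their values from $z_n^{D_G}$.
- Node $s$ also has $n$ arguments. Two arguments of sign $b$ are $u$ and $v$, and the rest are private inputs. Each comparison $\kappa$ is allotted a set $D_\kappa$ of private inputs of sign $b$, and these sets are disjoint. The size of $D_\kappa$ is $t$ if $\kappa$ is ordinary and $t-1$ if it is capped. On comparison $\kappa$, the private inputs take their values from $z_n^{D_\kappa}$.

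There is room for these sets because $n/2\ge2M+2$. Left terms require output $b$, and right terms require output $1-b$. By Claim A, if this instance is loadable then $I$ is satisfiable.

Conversely, suppose that $I$ is satisfiable. Let $f\in\mathcal F_n$ have the two fans of type $\tau$. Apply Claim B with a pair $\pi$ supplied by Lemma 3.5(d) for $\varphi$. We will arrange that on a term with state $(x,y)$, nodes $u$ and $v$ take the values $x\oplus b$ and $y\oplus b$.

*Node $u$.* Use the first property of adequacy, with $z$ the zero vector and $S=\{i: x_i\oplus b\ne\beta\}$. This set is nonempty because $x_\bot\ne x_\top$. The resulting function takes the value $x_i\oplus b$ on index $i$.

*Node $v$.* Use the fan of sign $1-b$. We will connect $u$ to the pin of row $p'$. When $u$ has value $x\oplus b$, this pin differs from its value in $z_n$ exactly when $x=0$. For each name $G$, choose a set $W_G$ of $t'$ coordinates other than pins, using a different kit or switch for each name.

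- If $G$ is zero, take $t'$ coordinates from row $p'$ of a kit. Since $\psi$ vanishes on multiples of $e_{p'}$, this gives $y=0$.
- If $G$ is negation, take a subset of a kit whose count vector $w$ witnesses $00\to10$ for $\psi$. This gives $y=\psi(w+(1-x)e_{p'})=1-x$.
- If $G$ is high, take a switch of size $t'$. This gives $y=1$ when $x=1$.

There are at most $M$ names, and each row of a kit has two coordinates besides its pin, so these choices are possible.

The sets $W_G$ are disjoint and contain no pin. So some sign-preserving permutation $\rho$ of $[n]$ sends the pin of row $p'$ to the position of $u$, and sends each $W_G$ to $D_G$. Such a permutation leaves $z_n$ unchanged. Since $\mathcal F$ is order-free, it contains the function $f'$ defined by $f'[\rho(X)]=f[X]$. Give this function to $v$.

*Node $s$.* Use the fan of sign $b$, with a different kit for each of the $M$ comparisons. For an ordinary comparison $\kappa$, Claim B and Lemma 3.5(b)–(d) provide a vector $w$ of weight $t$ such that $\varphi_w$ is 0 on the left state and 1 on the right state. For a capped comparison, the vector of weight $t-1$ from Lemma 3.5(a) does the same. In either case, choose a set $W_\kappa$ of coordinates other than pins in the kit, with $\#W_\kappa=w$.

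Permute the arguments of $f$, preserving signs, so that the pins of rows $p$ and $q$ go to the positions of $u$ and $v$, and each $W_\kappa$ goes to $D_\kappa$. Give the resulting function to $s$. On a term of $\kappa$ with state $(x,y)$, its value is $b\oplus\varphi_w(x,y)$, as required. □

PROOF OF THEOREM 3.2: Let $\mathcal F$ be adequate. Given $I$, put $M=9m+3$ and take $n$ from Lemma 3.4.

For each type $\tau$, whether $\mathcal F$ is $(n,M)$-rich of type $\tau$ is itself a plain 1 node loading question. Indeed, any two placements of the two fans are related by a sign-preserving permutation. Since $\mathcal F$ is order-free, we may fix one placement and list its $O(M)$ prescribed values as tasks.

Ask this question for every $\tau$. Also ask about $Q(I,n,\tau)$ for every $\tau$, and about $P(I,M)$. If $\mathcal F$ is $(n,M)$-rich of some type $\tau$, return the answer for $Q(I,n,\tau)$, which is correct by Lemma 3.6. Otherwise return the answer for $P(I,M)$, which is correct by Lemma 3.4. The queries are nonadaptive and their number is constant.

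Now suppose that $\mathcal F$ is also closed under fixing arguments, and put $n_M=2(9M+3)$. If $\mathcal F$ is $(n,M)$-rich of type $\tau$, then it is $(n_{M'},M')$-rich of type $\tau$ for every $1\le M'\le M$. To see this, keep an $M'$-fan inside each fan, and fix all other coordinates to their values in $z_n$. Since there are finitely many types, one of the following holds.

- There is a type $\tau$ such that $\mathcal F$ is $(n_M,M)$-rich of type $\tau$ for every $M$. Then $I\mapsto Q(I,n_{9m+3},\tau)$ is a many-one reduction.
- There is an $M_0$ such that $\mathcal F$ is not $(n,M_0)$-rich for any $n$ or any type. Then $I\mapsto P(I,M_0)$ is a many-one reduction. □

For closed sets we can remove the assumption that $\mathcal{AC}^0_1$ is present.

**Theorem 3.7** *Let $\mathcal F$ be closed. If every member of $\mathcal F$ is affine, or if there is a $d$ such that every member depends on at most $d$ arguments, then the $k$ node loading problem for $\mathcal F$ is in P for every fixed $k$. Otherwise the 3 node loading problem for $\mathcal F$ is NP-hard, even on plain instances.*

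PROOF: Suppose there is such a $d$. By closure, the functions available to a node are exactly the members of the finite set $\mathcal F_0\cup\dots\cup\mathcal F_d$ applied to distinct arguments of that node. There are polynomially many choices for each of the $k$ nodes, and we can try all combinations.

Suppose there is no such $d$, but every member is affine. By closure, $\mathcal F$ is the set of all affine functions. Try all values of the coefficients on the at most $\binom k2$ edges between nodes. Once these are fixed, the value of each node on each task is linear in the remaining coefficients. Gaussian elimination over GF(2) then decides the instance.

In the remaining case it suffices to show that $\mathcal F$ is adequate. Simon [16] proved that if $f$ depends on $j$ arguments, then at some point $z$ there are $\Omega(\log j)$ coordinates $i$ with $f(z^{\{i\}})\ne f(z)$. So for some bit $\beta$ there are functions $f\in\mathcal F$ and points $z$ with $f(z)=\beta$ and with arbitrarily many such coordinates. Keep $|S|$ of these coordinates and fix all others to their values in $z$. Complementing arguments, adding ignored ones and permuting now gives the first property of adequacy.

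For the second property, take a member of $\mathcal F$ that is not affine. In its multilinear polynomial over GF(2), choose a monomial of least degree among those of degree at least 2. Fix the variables outside this monomial to 0, and all but two of those inside it to 1. The result has the form $((x\oplus a)\wedge(y\oplus a'))\oplus\gamma$. Complementing its arguments as necessary gives $g$. □

## 4 The Limits of the Main Result

We show in turn that, unless P = NP, the node bound cannot be lowered, closure under permutations is needed, and complemented arguments are needed. The *view* of a node in a task is the string of input values that it reads.

The first statement uses only standard arguments (for unrestricted functions compare [4]), and is included for completeness.

**Theorem 4.1** *The 2 node loading problem is in P for $\mathcal{AC}^0_1$, for $\mathcal{AC}^0_1$ together with the three-input equality function, and for the set of all Boolean functions.*

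PROOF: Let the nodes be $u,s$ in topological order. A member of $\mathcal{AC}^0_1$ is a conjunction or the complement of one. Try both forms for $s$, and all choices of which literals of $u$ occur in the conjunction. We may assume that it contains exactly those literals of the inputs of $s$ that are true in every task requiring the conjunction to be 1. Other input literals are forbidden, and including these can only help when the conjunction must be 0.

This leaves a constant number of candidates for $s$, to which we add equality if it is available. Once $s$ is fixed, each task permits both values of $u$, one value, or neither. What remains is a 1 node problem, which is solved in the same way.

For the set of all functions, introduce an unknown bit for each view of $u$. Required values of $u$ fix some of these bits. If two tasks give $s$ the same view but require different values of it, then $s$ must read $u$, and $u$ must differ on the two tasks. These conditions are also sufficient, and they form an instance of 2SAT. □

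The first two sets in Theorem 4.1 are the Boolean node function sets considered by Parberry [13]. Both are order-free and closed under fixing arguments. So for each of them loading is NP-complete with 3 nodes and in P with 2. For $\mathcal{AC}^0_1$ itself, the hardness is essentially that of Pitt and Valiant [14].

The next proof places a tractable problem between two hard ones, a device familiar from promise constraint satisfaction (see, for example, Barto [1]).

**Theorem 4.2** *There is a node function set $\mathcal F^*\supseteq\mathcal{AC}^0_1$ whose 3 node loading problem is in P. Consequently, unless P = NP, no single many-one reduction proves 3 node loading NP-hard both for $\mathcal{AC}^0_1$ and for the set of all Boolean functions.*

PROOF: Let $\mathcal F^*$ consist of the functions $b\oplus(g\wedge T)$, where $b$ is a bit, $T$ is a conjunction of literals of the last two arguments, and $g$ is an arbitrary function of the other arguments. If there are at most two arguments, $T$ may use all of them and $g$ is a constant. This set contains $\mathcal{AC}^0_1$. Since inputs are listed first, in a 3 node network each $g$ reads only inputs.

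Let the nodes be $u,v,s$ in topological order, and try all choices of $b$ and $T$ for each. We may assume that $g_s$ is 1 only at the points where some task requires $g_s\wedge T_s$ to be 1. In any one task, the values of all three nodes are now determined by one value of $g_u$ and one value of $g_v$. Each task is therefore a constraint on two unknown bits, and we have an instance of 2SAT.

Suppose one reduction worked for both of the sets in the statement. Its yes-instances would be loadable with $\mathcal{AC}^0_1$, and hence with $\mathcal F^*$. Its no-instances would not be loadable with any Boolean functions. The algorithm for $\mathcal F^*$ would tell them apart. □

Finally, consider the monotone functions. They include all conjunctions and disjunctions of uncomplemented arguments, and they have every property of a closed set except closure under complementing arguments. Yet the conclusions of Theorems 3.2 and 3.7 both fail for them, unless P = NP. Related results on monotone decompositions appear in [4, 11].

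**Theorem 4.3** *For the set of monotone Boolean functions, the 3 node loading problem is in P and the 4 node loading problem is NP-complete.*

PROOF: A partial Boolean function has a monotone extension exactly when no point required to have value 1 lies below or at a point required to have value 0. In particular, both problems are in NP.

Let the three nodes be $u,v,s$ in topological order. For each view of $u$, introduce an unknown $U$ for its value. For each view of $v$, introduce unknowns $V_0,V_1$ for its values when $u$ is 0 and 1, identifying them if $v$ does not read $u$. Monotonicity of $u$ and $v$ is a set of implications between unknowns, including $V_0\le V_1$. The statement that $v$ has value $a$ in a task is
$$(U=0\Rightarrow V_0=a)\ \wedge\ (U=1\Rightarrow V_1=a).$$

It remains to express that $s$ can be chosen monotone. Consider a task that requires $s=1$ and a task that requires $s=0$, where the view of $s$ in the first is coordinatewise at most its view in the second. Use primes for the unknowns of the second task. The condition is that some node read by $s$ is 1 in the first task and 0 in the second.

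If $s$ reads at most one node, this condition is impossible or is a conjunction of statements about single node values, which we have already expressed. If $s$ reads both nodes, it is equivalent to
$$\big(U=0\Rightarrow(V_0=1\wedge V_0'=0)\big)\ \wedge\ \big(U'=1\Rightarrow(V_1=1\wedge V_1'=0)\big).$$
The equivalence is immediate unless $(U,U')=(0,1)$. In that case the condition reads $V_0=1$ and $V_1'=0$, which implies $V_1=1$ and $V_0'=0$ by monotonicity. Thus the whole problem is an instance of 2SAT.

For 4 nodes we reduce from 3SAT, using a variant of Parberry's architecture. Nodes $u_1,u_2,u_3$ each receive a private unit vector that encodes a literal or one of the constants $0,1$. Node $s$ reads these three nodes and one control input. All four nodes are outputs.

Sixteen tasks force each $u_i$ to reproduce the constants, and force $s$ to compute the conjunction of the $u_i$ when the control is 0 and their disjunction when it is 1. This function is monotone, and any labelling of unit vectors extends to a monotone function.

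Let $\lambda$ be a literal and let $i\ne j$. By giving a constant to the third node, one conjunction task and one disjunction task force $u_i(\lambda)\ne u_j(\bar\lambda)$. Taken over all $\lambda,i,j$, these conditions say exactly that the three nodes compute the same truth assignment. One further disjunction task for each clause requires that assignment to satisfy the clause. □

## 5 Conclusion and Open Problems

One might hope to escape the hardness of loading by designing better node functions. For Boolean nodes that may be wired in any order and can compute $\mathcal{AC}^0_1$, this hope fails in the worst case at 3 nodes. Among closed sets, the only escapes are the affine functions and the sets whose members depend on boundedly many arguments.

Several questions remain. We do not know whether Theorem 3.2 holds under many-one reductions without closure under fixing arguments. Theorem 4.3 shows that a classification without closure under complementing arguments must have further cases, and it would be interesting to find them all. Finally, Claim A relies on each node having only two values, so our results say nothing about analog nodes. What hypothesis should replace order-freeness when the wires carry more than one bit?

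## References

[1] L. Barto. Promises make finite (constraint satisfaction) problems infinitary. In *Proc. 34th ACM/IEEE Symposium on Logic in Computer Science*, 2019. arXiv:1909.04878.

[2] A. Blum and R. L. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 5(1):117–127, 1992.

[3] D. Boob, S. S. Dey, and G. Lan. Complexity of training ReLU neural network. *Discrete Optimization*, 44, 2022. arXiv:1809.10787.

[4] E. Boros, V. Gurvich, P. L. Hammer, T. Ibaraki, and A. Kogan. Decomposability of partially defined Boolean functions. *Discrete Applied Mathematics*, 62:51–75, 1995. See also DIMACS Technical Report 94-09.

[5] B. DasGupta, H. T. Siegelmann, and E. Sontag. On the complexity of training neural networks with continuous activation functions. *IEEE Transactions on Neural Networks*, 6(6):1490–1504, 1995.

[6] P. Erdős and M. Simonovits. Supersaturated graphs and hypergraphs. *Combinatorica*, 3:181–192, 1983.

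[7] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[8] R. L. Graham, B. L. Rothschild, and J. H. Spencer. *Ramsey Theory*. Wiley, second edition, 1990.

[9] J. S. Judd. *Neural Network Design and the Complexity of Learning*. MIT Press, 1990.

[10] J.-H. Lin and J. S. Vitter. Complexity results on learning by neural nets. *Machine Learning*, 6:211–230, 1991.

[11] K. Makino, K. Yano, and T. Ibaraki. Positive and Horn decomposability of partially defined Boolean functions. *Discrete Applied Mathematics*, 74:251–274, 1997.

[12] P. Manurangsi and D. Reichman. The computational complexity of training ReLU(s). arXiv:1810.04207, 2018.

[13] I. Parberry. On the complexity of learning with a small number of nodes. In *Proc. International Joint Conference on Neural Networks*, 1992.

[14] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35(4):965–984, 1988.

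[15] T. J. Schaefer. The complexity of satisfiability problems. In *Proc. Tenth Annual ACM Symposium on Theory of Computing*, pages 216–226, 1978.

[16] H.-U. Simon. A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. In *Foundations of Computation Theory*, Lecture Notes in Computer Science 158, pages 439–444. Springer, 1983.
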